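# The number of hidden Markov states needed to imitate a random change point in neuronal activity

Claude

*Autonomous unpublished manuscript*

## Abstract

A cell fires as a Poisson process whose intensity jumps between two fixed positive values at a random time. When this time has a bounded density, its distribution can be estimated from $n$ trials with an error of order $n^{-1/3}$. We ask how large a time-homogeneous, continuous-time hidden Markov model must be to do as well.

For densities bounded by a fixed constant $L\ge5$, the worst-case Hellinger distance from the change point model to the nearest model with $k$ states is of exact order $(k\log k)^{-1/2}$. The lower bound allows arbitrary transition graphs, transition rates and firing intensities. The upper bound comes from an explicit chain without cycles. With the two intensities known, the minimax Hellinger risk of estimators restricted to $k$ states is of order $n^{-1/3}+(k\log k)^{-1/2}$. Thus the order of $n^{2/3}/\log n$ states is necessary and sufficient to keep the cube root rate. For a change point that is uniform on the middle half of the trial, the distance is of exact order $(k\log k)^{-3/4}$.

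Keywords: Spike trains, change points, hidden Markov models, phase-type distributions, Hankel operators, minimax lower bounds.

## 1 Introduction

The response of a neuron to an external event often starts at different times in different trials. There are two common ways to describe such data. In the change point model of Ritov, Raz and Bergman (2002), the firing intensity jumps at a random time whose distribution $G$ is left unspecified. In a hidden Markov model (HMM), as used by Radons et al. (1994) and Abeles et al. (1995), the intensity is a function of the state of an unobserved Markov chain.

Ritov et al. proved that the best rate for estimating $G$ at a point is $n^{1/3}$. They remarked that an HMM can overcome its exponential holding times by adding pseudo-states, and suggested that the number of states required may be impractical. They did not determine this number. If it were small, their nonparametric model could be replaced by a small Markov model at no statistical cost.

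We find the order of this number, for continuous-time chains and change points with a bounded density. It is $n^{2/3}/\log n$. By comparison, a peri-stimulus time histogram (PSTH) with $n^{1/3}$ bins already estimates $G$ at the optimal rate.

Weak approximation of stationary processes by HMMs was studied by Künsch, Geman and Kehagias (1995), and the expansion of the state space to fit a given dwell time by Langrock and Zucchini (2011). The closest quantitative result that we know is that of Bladt and Peralta (2022). They drive an inhomogeneous jump process by a Poisson clock of rate $r$ and obtain a pathwise error of order $r^{-1/2+\epsilon}$. Our construction starts from the same classical clock, and then corrects part of the error that the clock makes.

In the other direction, Aldous and Shepp (1987) proved that the absorption time of a chain with $k$ transient states has a coefficient of variation of at least $k^{-1/2}$. This suggests the exponent, but does not give our bound. A general HMM need not contain any transition that plays the role of the change, and our distributions do not have a small variance. Two other classical obstructions are the rank of a Hankel matrix and the eigenvalue region of Dmitriev and Dynkin (1946); see Benvenuti and Farina (2004). Each of them allows a time resolution of order $1/k$. Our main step combines them: in a frequency band around $\omega$, the approximate Hankel rank is at most of order $k\log\omega/\omega$.

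## 2 Methods

The study is theoretical. A trial is a counting process $\mathbb N$ on $[0,1]$. We compare two laws of a trial by the Hellinger distance,
$$\mathcal H^2(P,M)=\int\big(\sqrt{dP}-\sqrt{dM}\big)^2 .$$
With $n$ independent trials, the smallest sum of errors of a test between $P$ and $M$ tends to 0 if $n\mathcal H^2\to\infty$, and to 1 if $n\mathcal H^2\to0$.

We fix two distinct positive intensities $\lambda_0,\lambda_1$ and a number $L\ge5$, and write $\delta=\lambda_1-\lambda_0$. The letters $c$ and $C$ denote positive constants that depend only on these numbers and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Fourier transforms are $\hat v(\xi)=\int e^{-i\xi t}v(t)\,dt$ and $\gamma(\xi)=\int e^{-i\xi t}dG(t)$.

## 3 Results

### 3.1 The models

Let $T$ have distribution function $G$. Given $T$, let $\mathbb N$ be a Poisson process with intensity $\lambda_0+\delta\,\mathbb I(T\le t)$. Denote the law of $\mathbb N$ by $P_G$. Let $\mathcal G_L$ be the set of distributions on $[0,1]$ with a density bounded by $L$.

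Let $\mathcal M_k$ be the set of laws of the following form. A continuous-time Markov chain on at most $k$ states has generator $Q$ and initial distribution $\pi$. Given its path, $\mathbb N$ is a Poisson process whose intensity is a nonnegative function of the current state. No bound is placed on $Q$ or on the intensities. Define
$$e_k(G)=\inf_{M\in\mathcal M_k}\mathcal H(P_G,M),\qquad R(n,k)=\inf_{\hat M}\sup_{G\in\mathcal G_L}\mathrm E_G\,\mathcal H(P_G,\hat M).$$
The second infimum is over all estimators that are based on $n$ trials and take values in $\mathcal M_k$. They may use $\lambda_0$, $\lambda_1$ and $L$.

Our main results, proved in Theorems A.2, A.6 and A.7, are that for all $k\ge2$ and $n\ge1$
$$\sup_{G\in\mathcal G_L}e_k(G)\asymp(k\log k)^{-1/2},\qquad R(n,k)\asymp n^{-1/3}+(k\log k)^{-1/2}. \tag{3.1}$$

The lower bounds use a single property of $M\in\mathcal M_k$. With $\ell=0.1$,
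$$M\{\mathbb N(t+\ell)=\mathbb N(t)\}=\pi e^{tQ}f,\qquad 0\le t\le0.9, \tag{3.2}$$
where $f_i\in[0,1]$ is the probability of a silence of length $\ell$ starting from state $i$. They therefore hold also when spikes may accompany transitions of the chain.

### 3.2 The algorithm

The following algorithm turns $G\in\mathcal G_L$ and a large integer $r$ into an HMM with at most $7(2r+1)$ states.

**Algorithm 1:**

1. *Initial step.* Set $\varepsilon=1/50$, $m=\lceil r^\varepsilon\rceil$ and $\Omega=(\varepsilon r\log r)^{1/2}$. Fix a smooth even function $\vartheta$ with values in $[0,1]$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $[-1,1]$. Let $G_\Omega$ be the convolution of $G$ with the kernel whose Fourier transform is $\vartheta(\xi/\Omega)$.

2. *Corrections.* For $j\ge0$ set $x_j=G(j/r)$ and
$$b_j=G_\Omega(0)+\frac1{2\pi}\int\vartheta(\xi/\Omega)\gamma(\xi)\frac{(1+i\xi/r)^j-1}{i\xi}\,d\xi,\qquad a_j=b_j-x_j .$$
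These numbers are real.

3. *Weights.* Let $I_l=((l-1)/m,l/m]$, $l=1,\dots,m$. Let $\psi_l$ equal 1 at the center of $I_l$ and 0 at the other centers, be linear between consecutive centers, and be constant beyond the extreme ones. Set
$$w(x,y)=m\sum_l\psi_l(x)\,\mathbb I(y\in I_l).$$

4. *States.* For $j=0,\dots,2r$, cut $(0,1]$ at $x_j$ and at the multiples of $1/m$ within distance $2/m$ of $x_j$. This gives at most seven nonempty cells, each open on the left and closed on the right. The states are the pairs $(j,Z)$, with $Z$ a cell of step $j$.

5. *Transitions.* Start at $(0,Z)$ with probability $|Z|$. For $j<2r$, move from $(j,Z)$ to $(j+1,Z')$ at rate $r|Z\cap Z'|/|Z|$.

6. *Intensities.* In state $(j,Z)$ fire with intensity
$$\lambda_0+\delta\{\mathbb I(y\le x_j)+a_jw(x_j,y)\},\qquad y\in Z.$$
This does not depend on the choice of $y\in Z$.

The coordinate $j$ is a clock, which blurs time on the scale $r^{-1/2}$. The corrections $a_j$ undo the blur up to frequencies of order $\Omega$. The weights apply a correction only to trials whose change point is near the current time, on the quantile scale. This makes the correction act on the correlations between spikes, as well as on the PSTH, approximately as a change of $G$ would.

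### 3.3 Examples

#### 3.3.1 A uniform change point

If $G$ is uniform on $[1/4,3/4]$, then
$$e_k(G)\asymp(k\log k)^{-3/4}.$$
Hence any given sequence of HMMs with $o(n^{2/3}/\log n)$ states can be told apart from $P_G$ in $n$ trials, with errors tending to 0. If the number of states divided by $n^{2/3}/\log n$ tends to infinity, the output of Algorithm 1 is asymptotically indistinguishable from $P_G$.

#### 3.3.2 A least favorable change point

The worst-case order in (3.1) is attained by a density proportional to
$$g_0(t)\{1+\cos(\omega t+\omega t^2/40)\}, \tag{3.3}$$
where $g_0$ is a fixed smooth density, supported on $[1/4,3/4]$ and bounded by $2.2$, and $\omega$ is a large multiple of $(k\log k)^{1/2}$. The quadratic term spreads the oscillation over a whole band of frequencies.

#### 3.3.3 A fixed latency

If $T=1/2$ in every trial, then
$$c(k\log k)^{-1/4}\le e_k(G)\le Ck^{-1/4}.$$
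The number of states needed to keep $n\mathcal H^2$ bounded is thus between the orders $n^2/\log n$ and $n^2$. In this example we have not closed the logarithmic gap.

### 3.4 Mathematical background

A chain with $k$ states can produce frequencies far above $\sqrt k$. A ring of $k$ states with transition rate $k^2$ has the eigenvalue $k^2(e^{2\pi i/k}-1)\approx-2\pi^2+2\pi ik$. The lower bound must therefore limit how many high frequencies the chain can produce together.

We first bound the dimension of any subspace on which the generator rotates quickly and dissipates slowly. A band-pass filter, followed by a delay of order $1/\log\omega$, then halves the norm in all but $Ck\log\omega/\omega$ directions. Iterating it shows that the filtered version of (3.2) has approximate Hankel rank at most $Ck\log\omega/\omega$. Each of our examples requires a rank of order $\omega$. The two orders meet at $\omega\asymp(k\log k)^{1/2}$. Complete proofs are in the appendix.

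## 4 Discussion

The results support the preference of Ritov et al. (2002) for modeling the time of the change directly. For densities in $\mathcal G_L$, an HMM with $k$ states has the worst-case accuracy of a histogram with about $(k\log k)^{1/2}$ bins. Although a general chain has about $k^2$ parameters, the optimal order is reached by a chain with $O(k)$ transitions and no cycles.

Time homogeneity and continuous time both matter. If the transition rates may depend on the time since the stimulus, two states suffice. If time is cut into $b$ bins, a discrete-time chain can count them without error, and $O(b)$ states reproduce the binned model. In both cases the model is supplied with an external clock. Our bounds measure the cost of keeping time with the hidden states alone.

The intensities were held fixed, and we made no attempt to obtain good constants. The theorems give orders of growth, and do not prescribe a number of states for a particular recording.

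## A Appendix: Mathematical background

### A.1 Distances between spike train laws

Let $Z$ be a statistic and $h=\mathcal H(P,M)$. Factor the difference of the densities as a difference of squares and apply the Cauchy–Schwarz inequality. This gives
$$|\mathrm E_MZ-\mathrm E_PZ|\le h\big\{(\mathrm E_P|Z|^2)^{1/2}+(\mathrm E_M|Z|^2)^{1/2}\big\}. \tag{A.1}$$
Using $\sqrt{dM}+\sqrt{dP}\le2\sqrt{dP}+|\sqrt{dM}-\sqrt{dP}|$ in the same calculation gives
$$|\mathrm E_MZ-\mathrm E_PZ|\le2h(\mathrm E_P|Z|^2)^{1/2}+h^2\sup|Z|. \tag{A.2}$$

For upper bounds we use the usual chaos expansion of a Poisson likelihood.

**Lemma A.1** *Let $Y,Y'$ be random functions on $[0,1]$ with $|Y|\le2$, $\lambda_0+\delta Y\ge0$ and $0\le Y'\le1$. Let $P,P'$ be the laws of the conditionally Poisson processes with intensities $\lambda_0+\delta Y$ and $\lambda_0+\delta Y'$. Suppose that for every $d\ge1$*
$$\Big\|\mathrm E\prod_{i=1}^dY(t_i)-\mathrm E\prod_{i=1}^dY'(t_i)\Big\|_{L^2([0,1]^d)}\le8^d\Delta .$$
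*Then $\mathcal H(P,P')\le C\Delta$. Moreover, for any two distribution functions,*
$$\mathcal H(P_G,P_{G'})\asymp\|G-G'\|_{L^2[0,1]}. \tag{A.3}$$

*Proof.* Let $\lambda=\min(\lambda_0,\lambda_1)$, and take the Poisson process of intensity $\lambda$ as the reference law. A Poisson process with a bounded intensity $\Lambda$ has density
$$p_\Lambda=e^{-\int(\Lambda-\lambda)}\prod_j\Lambda(\tau_j)/\lambda,$$
where the $\tau_j$ are the spike times. The $L^2$ inner product of $p_\Lambda$ and $p_{\Lambda'}$ is $\exp\{\lambda^{-1}\int(\Lambda-\lambda)(\Lambda'-\lambda)\}$. Expand the exponential and average over independent copies of the random intensities. The squared $L^2$ distance between the densities of $P$ and $P'$ is then
$$\sum_{d\ge1}\frac{\|\mathrm E(\Lambda-\lambda)^{\otimes d}-\mathrm E(\Lambda'-\lambda)^{\otimes d}\|_2^2}{\lambda^d\,d!}.$$
Here $\Lambda-\lambda=(\lambda_0-\lambda)+\delta Y$, with $0\le\lambda_0-\lambda\le|\delta|$. By the binomial expansion, the $d$-th norm is at most $(9|\delta|)^d\Delta$, so the sum is at most $C\Delta^2$. The density of $P'$ is at least $e^{-|\delta|}$, and the first claim follows.

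For $Y(t)=\mathbb I(T\le t)$ the product moment is $G(\min_it_i)$. The minimum of $d$ independent uniform variables has density at most $d$. This gives the upper bound in (A.3). For the lower bound, apply (A.1) to $Z=\int(G-G')\,d\mathbb N$. Its two means differ by $|\delta|\,\|G-G'\|_2^2$, and both second moments are at most $C\|G-G'\|_2^2$. □

### A.2 The accuracy of the algorithm

The Poisson average below is the operator of Szász (1950). The logarithmic frequency cut-off is the one familiar from Gaussian deconvolution, as in Fan (1991).

**Theorem A.2** *Let $k\ge2$.*

1. *If $G\in\mathcal G_L$, then $e_k(G)\le C(k\log k)^{-1/2}$.*
2. *If $G$ is uniform on $[1/4,3/4]$, then $e_k(G)\le C(k\log k)^{-3/4}$.*
3. *For every distribution $G$ on $[0,1]$, $e_k(G)\le Ck^{-1/4}$.*

*Proof.* We may assume that $k$ is large. Use Algorithm 1 with the largest $r$ such that $7(2r+1)\le k$.

*A representation of the chain.* Let $U$ be uniform on $(0,1]$, and let $Z_j$ be the cell of step $j$ that contains it. The sequence $x_j$ is nondecreasing. Therefore a cut point used before step $j$, but not at step $j$, lies to the left of $x_j$. A cut point used after step $j$, but not at step $j$, lies to its right.

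So if $Z_j$ is to the right of $x_j$, it determines all earlier cells, and if it is to the left, it determines all later cells. Hence $(Z_j)$ is a Markov chain, with transition probabilities $|Z\cap Z'|/|Z|$.

Let $\Pi_t$ be an independent Poisson process of rate $r$, and put $K_t=\min(\Pi_t,2r)$ and $S_t=K_t/r$. The chain of the algorithm is $(K_t,Z_{K_t})$. Its intensity is $\lambda_0+\delta Y(t)$, where
$$Y(t)=\mathbb I\{U\le G(S_t)\}+a_{K_t}\,w(G(S_t),U). \tag{A.4}$$
For $x\in[0,1]$, the function $w(x,\cdot)$ is a probability density. It is bounded by $m$, jumps only at multiples of $1/m$, and is supported within $3/(2m)$ of $x$. In particular $w(x_j,\cdot)$ is constant on the cells of step $j$.

Let $F(t)=\mathrm EG(S_t)$. For $t\le1$ we have $\mathrm E(S_t-t)^2\le1/r$. By Chebyshev's inequality,
$$|F(t)-G(t)|\le\int\min\Big\{1,\frac1{r(y-t)^2}\Big\}\,dG(y). \tag{A.5}$$
Thus $\int_0^1(F-G)^2\le\int_0^1|F-G|\le4r^{-1/2}$. If all the $a_j$ are replaced by 0, the construction applies to any $G$, and the product moments of $Y$ are $F(\min_it_i)$. Lemma A.1 then proves part 3. From now on $G\in\mathcal G_L$, with density $g$.

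*The corrections are small.* Put $z_j(\xi)=(1+i\xi/r)^je^{-i\xi j/r}$. For $j\le2r$ and $|\xi|\le\Omega$,
$$|z_j|\le e^{\xi^2/r}\le r^\varepsilon,\qquad|z_j'|=\Big|\frac{j\xi z_j}{r^2(1+i\xi/r)}\Big|\le2|\xi|r^{\varepsilon-1},\qquad|z_j-1|\le\xi^2r^{\varepsilon-1}.$$
By Fourier inversion, $b_j-G_\Omega(j/r)=(g*v_j)(j/r)$, where
$$\hat v_j(\xi)=\vartheta(\xi/\Omega)\frac{z_j(\xi)-1}{i\xi}.$$
This transform is supported on $[-\Omega,\Omega]$, and satisfies $|\hat v_j|\le\Omega r^{\varepsilon-1}$ and $|\hat v_j'|\le Cr^{\varepsilon-1}$. The Carlson–Beurling inequality, $\|v\|_1^2\le C\|\hat v\|_2\|\hat v'\|_2$, gives $\|v_j\|_1\le C\Omega r^{\varepsilon-1}$. Also $\|G-G_\Omega\|_\infty\le C/\Omega$. Hence
$$a_*\equiv\max_{j\le2r}|a_j|\le Cr^{\varepsilon-1/2}\sqrt{\log r},\qquad(ma_*)^2+ma_*r^{-1/2}\le Cr^{-0.9}. \tag{A.6}$$
For large $r$, it follows that $|Y|\le2$ and that all the intensities are positive.

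*The mean of the corrections.* Since $\mathrm E(1+i\xi/r)^{\Pi_t}=e^{i\xi t}$, we have $\mathrm Eb_{\Pi_t}=G_\Omega(t)$. For large $r$, $|b_j|\le C(1.1)^j$ for all $j$. Stopping the clock at $2r$ therefore changes this mean by at most
$$C\,2^{-2r}\,\mathrm E(2.2)^{\Pi_1}=C(e^{1.2}/4)^r .$$
Consequently, uniformly on $[0,1]$,
$$\bar a(t)\equiv\mathrm Ea_{K_t}=G_\Omega(t)-F(t)+O(r^{-1}). \tag{A.7}$$

*The product moments.* Fix distinct $t_1,\dots,t_d$, let $t_*=\min_it_i$, and expand $\prod_iY(t_i)$ using (A.4). The term with no correction factor has mean $F(t_*)$. The terms with two or more correction factors contribute at most $2^d(ma_*)^2$.

For $d\ge2$, put $s_i=\min_{j\ne i}t_j$ and
$$\Psi(t,s)=\int_0^{G(s)}w(G(t),y)\,dy .$$
The function $\Psi$ has values in $[0,1]$ and is $2mL$-Lipschitz in each variable. Since $S_t$ is nondecreasing, the term with a single correction factor, at $t_i$, has mean
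$$\mathrm E\big[a_{K_{t_i}}\Psi(S_{t_i},S_{s_i})\big]=\bar a(t_i)\Psi(t_i,s_i)+O(ma_*r^{-1/2}).$$
Now $\sum_i\bar a(t_i)\mathbb I(t_i<s_i)=\bar a(t_*)$. By (A.6) and (A.7),
$$\mathrm E\prod_iY(t_i)-G(t_*)=(G_\Omega-G)(t_*)+\sum_i\bar a(t_i)\{\Psi(t_i,s_i)-\mathbb I(t_i<s_i)\}+O(2^dr^{-0.9}).$$
For $d=1$ the same formula holds without the sum.

Define
$$\rho(t)=\int_0^1|\Psi(t,s)-\mathbb I(t<s)|\,ds\le1,\qquad\Delta_0^2=\int_0^1(F-G)^2\rho\,dt .$$
Under Lebesgue measure on $[0,1]^d$, $s_i$ is independent of $t_i$ and has density at most $d$. So the sum above has $L^2$ norm at most $d^{3/2}(\int\bar a^2\rho)^{1/2}$. Lemma A.1 and (A.7) give
$$e_k(G)\le C\big(\|G-G_\Omega\|_{L^2[0,1]}+\Delta_0+r^{-0.9}\big). \tag{A.8}$$

*Part 1.* We have $\Psi(t,s)=\mathbb I(t<s)$ unless $t$ belongs to the interval
$$J_s=\{t\in[0,1]:|G(t)-G(s)|\le2/m\}.$$
The set of points within $1/m$ of $J_s$ has $G$-probability at most $(4+2L)/m$. Integrate (A.5) over $t\in J_s$, treating separately the $y$ inside and outside this set. We obtain
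$$\int_{J_s}|F-G|\le Cr^{-1/2}/m+2m/r\le Cr^{-1/2}/m .$$
Since also $|F-G|\le Lr^{-1/2}$, integration over $s$ gives $\Delta_0^2\le C/(rm)$. The right side of (A.8) is therefore at most $C/\Omega$.

*Part 2.* Here $G(t)=2(t-1/4)^+-2(t-3/4)^+$. Let $x(t)$ be the distance from $t$ to $\{1/4,3/4\}$. The variable $X=\Pi_t/r$ has mean $t$, and $G(X)=G(S_t)$. For any $y$,
$$0\le\mathrm E(X-y)^+-(t-y)^+\le\mathrm E(|X-t|-|t-y|)^+\le\min\Big\{r^{-1/2},\frac1{r|t-y|}\Big\}.$$
Hence $|F-G|\le C\min\{r^{-1/2},1/(rx(t))\}$.

Next, $\Psi(t,\cdot)$ is the distribution function of $1/4+V/2$, where $V$ has density $w(G(t),\cdot)$. Thus
$$\rho(t)=\mathrm E|1/4+V/2-t|\le1/m+x(t).$$
It follows that $\Delta_0^2\le Cr^{-3/2}/m+Cr^{-2}\log r$. Finally $|\gamma(\xi)|\le4/|\xi|$, so Plancherel's identity gives $\|G-G_\Omega\|_2^2\le C\Omega^{-3}$. The right side of (A.8) is at most $C\Omega^{-3/2}$. □

### A.3 A Markov chain in one frequency band

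In this section $u(t)=\pi e^{tQ}f$, where the chain has at most $k$ states and $0\le f_i\le1$. We delete the states that cannot be reached. For $\kappa>0$ put
$$A=Q-\kappa I,\qquad\nu=\int_0^\infty\pi e^{sA}\,ds .$$
Then $\nu_i>0$, $\sum_i\nu_i=1/\kappa$ and $\nu A=-\pi$. Norms and singular values of matrices refer to the inner product $\langle x,y\rangle=\sum_i\nu_ix_i\bar y_i$. Let $\mathcal E(x)=-\mathrm{Re}\langle Ax,x\rangle$.

We use four published results.

- **Matrix-tree theorem** (see Chaiken, 1982). Suppose a matrix has off-diagonal entries $-c_{ij}$ and row sums $s_i$. Its determinant is the sum, over rooted spanning forests, of the product of the $c_{ij}$ over the edges (directed towards the roots) and of the $s_i$ over the roots.
- **Obrechkoff's inequality** (Obrechkoff, 1923; see Bergweiler and Eremenko, 2014, (1.3)). A polynomial of degree $k$ with nonnegative coefficients has at most $2\alpha k/\pi$ nonzero roots in $|\arg z|\le\alpha$, for $0\le\alpha\le\pi/2$.
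- **Von Neumann's inequality for semigroups** (a consequence of unitary dilation; Sz.-Nagy and Foias, 1970). If $\|e^{sA}\|\le1$ for $s\ge0$ and $v$ is integrable, then $\|\int_0^\infty v(s)e^{sA}ds\|\le\sup_\xi|\int_0^\infty v(s)e^{i\xi s}ds|$.
- **Horn's inequality** (Horn, 1950). The singular values, in decreasing order, satisfy $\prod_{j\le J}\sigma_j(B_1B_2)\le\prod_{j\le J}\sigma_j(B_1)\sigma_j(B_2)$ for every $J$.

The next lemma is a subspace analogue of the Dmitriev–Dynkin sector bound. The determinant in its proof is of the kind studied for Eulerian digraphs by Murasugi and Stoimenow (2003).

**Lemma A.3** *The form $\mathcal E$ is positive definite. If $\mu>0$ and $\mathrm{Im}\langle Ax,x\rangle\ge\mu\,\mathcal E(x)$ for all $x$ in a complex subspace $V$, then $\dim V\le k/\mu$.*

*Proof.* The matrix $D=-\mathrm{diag}(\nu)A$ has nonpositive off-diagonal entries, row sums $\kappa\nu_i>0$ and column sums $\pi_i\ge0$. Define the Hermitian matrices
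$$D_+=(D+D^T)/2,\qquad D_-=i(D-D^T)/2 .$$
Then $\mathcal E(x)=x^*D_+x$ and $\mathrm{Im}\langle Ax,x\rangle=x^*D_-x$. The matrix $D_+$ has a positive diagonal and is strictly diagonally dominant, so it is positive definite.

The dimension bound is trivial for $\mu\le1$, so let $\mu>1$. Let $\mu_j$ be the eigenvalues of $D_+^{-1/2}D_-D_+^{-1/2}$. By the minimax principle, at least $\dim V$ of them are at least $\mu$. Consider
$$\det(zD^T+D)=\det D_+\prod_j\{z(1+i\mu_j)+1-i\mu_j\}.$$
By the matrix-tree theorem, this polynomial has nonnegative coefficients. Its roots are $(\mu_j+i)/(\mu_j-i)$. Each $\mu_j\ge\mu$ gives a root with argument in $(0,\alpha]$, where $\alpha=2\arctan(1/\mu)<\pi/2$. The conjugates of these roots are also roots. Obrechkoff's inequality gives $2\dim V\le2\alpha k/\pi\le4k/(\pi\mu)$. □

We now define the filter. Let $\omega$ be large, $p=\lceil40\log_2\omega\rceil$ and $\tau=1/(30p)$. Fix a symmetric random variable $\zeta$ whose characteristic function $\chi$ is smooth and has compact support in $(-1/2,1/2)$. For example, $\chi$ may be the normalized self-convolution of a smooth even bump. Put
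$$\varphi_0(s)=\chi(s/\tau)\,e^{-i\omega s}\,\frac{\sin(\omega s/8)}{\pi s},\qquad W(\xi)=\int\varphi_0(s)e^{i\xi s}ds=P\big(|\xi-\omega-\zeta/\tau|\le\omega/8\big).$$
Since $\mathrm E|\zeta|<\infty$, for all large $\omega$ we have
$$0\le W\le1,\qquad|\xi-\omega|\,W(\xi)\le\omega/8+\mathrm E|\zeta|/\tau\le\omega/4. \tag{A.9}$$
Also $\int W=\omega/4$ and $\int|\xi|W\le C\omega^2$. By Markov's inequality, $W\ge1-C/(\omega\tau)$ on $[0.9\omega,1.1\omega]$.

Let $\varphi$ be the convolution of $p+1$ copies of $\varphi_0$, and let $\Phi=W^{p+1}$. For large $\omega$, the function $\varphi$ is supported on $[-0.02,0.02]$, and
$$\begin{gathered}\Phi\ge1/2\ \text{ on }[0.9\omega,1.1\omega],\qquad\Phi\le\omega^{-40}\ \text{ outside }[\omega/2,3\omega/2],\\ \|\varphi\|_2^2\le\omega,\qquad\|\varphi_0'\|_\infty+\|\varphi'\|_\infty\le C\omega^2 .\end{gathered} \tag{A.10}$$

Let $t_0=(3p+1)\tau/2$, so that $0.05\le t_0\le0.06$. For a Lipschitz function $v$ define
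$$\tilde v(x)=\int\varphi(y)v'(x+y)\,dy=-\int\varphi'(y)v(x+y)\,dy .$$
Let $\Gamma_v$ be the integral operator on $L^2[0,0.4]$ with kernel $\tilde v(t_0+s+t)$. It depends only on the values of $v$ on $[0.03,0.88]$. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**Proposition A.4** *There are absolute constants $\omega_0$ and $C$ with the following property. For every $\omega\ge\omega_0$ and every $u$ as above, there is an operator $\Gamma$ such that*
$$\operatorname{rank}\Gamma\le C\,\frac{k\log\omega}{\omega},\qquad\|\Gamma_u-\Gamma\|_{HS}\le C\omega^{-8}.$$

*Proof.* Take $\kappa=\omega^{-10}$. By Lemma A.3, $e^{sA}$ is a contraction for $s\ge0$. Put
$$B_0=\int\varphi_0(y)\,e^{(y+\tau/2)A}\,dy,\qquad B=e^{\tau A}B_0 .$$
Integration by parts shows that $(A-i\omega)B_0$ is given by the same integral as $B_0$, with $\varphi_0$ replaced by $-\varphi_0'-i\omega\varphi_0$. This replaces $W$ by $i(\xi-\omega)W$. By von Neumann's inequality and (A.9),
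$$\|B_0\|\le1,\qquad\|(A-i\omega)B_0\|\le\omega/4 .$$

Let $V$ be the span of the right singular vectors of $B$ whose singular values are at least $1/2$, and let $J=\dim V$. For $v\in V$ and $0\le t\le\tau$, set $x_t=e^{tA}B_0v$. Then $\|x_t\|\ge\|Bv\|\ge\|v\|/2$, so the map $v\mapsto x_t$ is injective. Moreover,
$$\mathrm{Im}\langle Ax_t,x_t\rangle\ge\omega\|x_t\|^2-\frac\omega4\|v\|\,\|x_t\|\ge\frac\omega8\|v\|^2 . \tag{A.11}$$

The derivative of $\|x_t\|^2$ is $-2\mathcal E(x_t)$, so $\int_0^\tau\mathcal E(x_t)\,dt\le\|v\|^2/2$. Sum this over an orthonormal basis of $V$. For some $t$, the form $v\mapsto\mathcal E(x_t)$ on $V$ has trace at most $J/(2\tau)$. For that $t$, we have $\mathcal E(x_t)\le\|v\|^2/\tau$ on a subspace of dimension at least $J/2$. By (A.11), Lemma A.3 applies to the image of this subspace with $\mu=\omega\tau/8$. Therefore
$$J\le\frac{16k}{\omega\tau}\le C\,\frac{k\log\omega}{\omega}.$$

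Take singular values beyond the dimension of the space to be 0. By Horn's inequality,
$$\sigma_{2J+1}(B^p)^{2J+1}\le\prod_{j\le2J+1}\sigma_j(B)^p\le2^{-p(J+1)} .$$
So $B^p$ is within $2^{-p/2}\le\omega^{-20}$, in operator norm, of a matrix of rank at most $2J$.

Let $u_\kappa(t)=e^{-\kappa t}u(t)=\pi e^{tA}f$. Since $B_0B^p=\int\varphi(y)e^{(y+t_0)A}dy$,
$$\tilde u_\kappa(t_0+s+t)=(\pi e^{sA}AB_0)\,B^p\,(e^{tA}f). \tag{A.12}$$
The last factor has norm at most $\kappa^{-1/2}$. The first factor is the row vector
$$-\int\varphi_0'(y)\,\pi e^{(s+y+\tau/2)A}\,dy,$$
whose $i$-th coordinate is at most $\|\varphi_0'\|_\infty\nu_i$ in modulus. As a linear functional it therefore has norm at most $C\omega^2\kappa^{-1/2}$.

Replace $B^p$ in (A.12) by its low rank approximation. The resulting kernel has rank at most $2J$, and differs from (A.12) by at most $C\omega^2\kappa^{-1}\omega^{-20}=C\omega^{-8}$, uniformly in $s$ and $t$. Finally, $|\tilde u-\tilde u_\kappa|\le\kappa\|\varphi'\|_1\le C\omega^{-8}$ on $[t_0,t_0+0.8]$. □

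### A.4 The lower bound

**Theorem A.5** *Let $G$ be any distribution on $[1/4,3/4]$. Let $M\in\mathcal M_k$ and $h=\mathcal H(P_G,M)$. If $\omega\ge C$ and $\omega^2\ge k$, then*
$$\omega^2\big(h+\sqrt\omega\,h^2\big)^2\ \ge\ c\int_{0.9\omega}^{1.1\omega}|\gamma(\xi)|^2d\xi\;-\;C\,\frac{k\log\omega}{\omega}\sup_{\omega/2\le\xi\le3\omega/2}|\gamma(\xi)|^2\;-\;C\omega^{-14}.$$

*Proof.* Let $u$ be the probability of silence in (3.2). Under $P_G$, the same event has probability
$$u_G(t)=\int q(t-y)\,dG(y),\qquad q(x)=\exp\big[-\lambda_0\ell-\delta\min\{\ell,(x+\ell)^+\}\big].$$
We use this formula to define $u_G$ on the whole line.

*The two operators are close.* Let $\psi\in L^2[t_0,t_0+0.8]$ have norm 1, and put $\eta=\psi*\varphi$. The function $\eta$ is smooth and supported in $(0,0.9)$. Since $0\le\Phi\le1$, we have $\|\eta\|_2\le1$, and by (A.10), $\|\eta\|_\infty\le\sqrt\omega$. The statistic
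$$Z=-\int\eta'(y)\,\mathbb I\{\mathbb N(y+\ell)=\mathbb N(y)\}\,dy$$
satisfies $\mathrm E_MZ-\mathrm E_{P_G}Z=\int\psi\,(\tilde u-\tilde u_G)$.

A trial has at most ten silent gaps longer than $\ell$. Hence $Z$ is a sum of at most twenty terms of the form $\eta(\tau_j)$ or $-\eta(\tau_j-\ell)$, where $\tau_j$ is a spike time. Each such term occurs at most once. It follows that $|Z|\le20\sqrt\omega$, however many spikes there are, and that
$$\mathrm E_{P_G}|Z|^2\le20\,\mathrm E_{P_G}\sum_j\big\{|\eta(\tau_j)|^2+|\eta(\tau_j-\ell)|^2\big\}\le40\max(\lambda_0,\lambda_1).$$
Apply (A.2) and take the supremum over $\psi$. This gives
$$\|\Gamma_u-\Gamma_{u_G}\|_{HS}\le\|\tilde u-\tilde u_G\|_{L^2[t_0,t_0+0.8]}\le C(h+\sqrt\omega\,h^2). \tag{A.13}$$

*The operator of the change point model.* The Fourier transform of $\tilde u_G$ is $\Phi\,\widehat{q'}\,\gamma$. A direct calculation gives
$$\widehat{q'}(\xi)=\frac{\delta\,(e^{-\lambda_1\ell}-e^{-\lambda_0\ell}e^{i\xi\ell})}{\delta+i\xi}.$$
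Since $\lambda_0\ne\lambda_1$, we have $|\widehat{q'}(\xi)|\asymp(1+|\xi|)^{-1}$.

The function $\tilde u_G$ is supported on $[0.13,0.77]$. On this interval the weight $0.4-|x-t_0-0.4|$ is at least $0.07$. By Plancherel's identity and (A.10),
$$\|\Gamma_{u_G}\|_{HS}^2=\int|\tilde u_G(x)|^2\,(0.4-|x-t_0-0.4|)^+dx\ge c\,\omega^{-2}\int_{0.9\omega}^{1.1\omega}|\gamma|^2 . \tag{A.14}$$
Up to a reflection and a shift, $\Gamma_{u_G}$ is a restriction of convolution with $\tilde u_G$. Its operator norm therefore satisfies
$$\|\Gamma_{u_G}\|\le\sup|\Phi\,\widehat{q'}\,\gamma|\le C\omega^{-1}\sup_{[\omega/2,3\omega/2]}|\gamma|+C\omega^{-40}. \tag{A.15}$$

Let $\Gamma$ be the operator of Proposition A.4. By the singular value decomposition,
$$\|\Gamma_{u_G}-\Gamma\|_{HS}^2\ge\|\Gamma_{u_G}\|_{HS}^2-(\operatorname{rank}\Gamma)\,\|\Gamma_{u_G}\|^2 .$$
By (A.13), the left side is at most $C(h+\sqrt\omega\,h^2)^2+C\omega^{-16}$. Insert (A.14) and (A.15) on the right and multiply by $\omega^2$. The contribution of the last term of (A.15) is absorbed in $C\omega^{-14}$, because $k\le\omega^2$. □

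**Theorem A.6** *Let $k\ge2$.*

1. *There is $G\in\mathcal G_L$, depending on $k$, with $e_k(G)\ge c(k\log k)^{-1/2}$.*
2. *If $G$ is uniform on $[1/4,3/4]$, then $e_k(G)\ge c(k\log k)^{-3/4}$.*
3. *If $G$ is the point mass at $1/2$, then $e_k(G)\ge c(k\log k)^{-1/4}$.*

*Proof.* We first show that for all large $\omega$
$$\int_{0.9\omega}^{1.1\omega}|\gamma|^2\ge c\,\omega^{1-\beta},\qquad\sup_{[\omega/2,3\omega/2]}|\gamma|^2\le C\omega^{-\beta}, \tag{A.16}$$
with $\beta=1,2,0$ in the three cases, respectively. In case 3, $|\gamma|=1$. In case 2, $|\gamma(\xi)|=4|\sin(\xi/4)/\xi|$. In both, (A.16) is immediate.

In case 1 take the density (3.3). Its normalizing constant $c_\omega$ tends to 1, so the density is bounded by 5 for large $\omega$. Let $g_1(t)=g_0(t)e^{i\omega(t+t^2/40)}$. Integration by parts gives $\gamma=c_\omega\hat g_1/2+O(1/\omega)$ on $[\omega/2,3\omega/2]$.

The phase of $g_1$ has second derivative $\omega/20$, so van der Corput's lemma gives $\sup|\hat g_1|\le C\omega^{-1/2}$. On the support of $g_0$, its first derivative lies in $[\omega,1.04\omega]$. Integration by parts therefore gives $|\hat g_1(\xi)|\le C/|\xi-\omega|$ for $|\xi-\omega|\ge\omega/10$. So all but $O(1/\omega)$ of the integral $\int|\hat g_1|^2=2\pi\int g_0^2$ comes from $[0.9\omega,1.1\omega]$. This proves (A.16).

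Now take $\omega=K(k\log k)^{1/2}$. As $K\to\infty$, the ratio $k\log\omega/\omega^2$ tends to 0, uniformly in $k\ge2$. For a large fixed $K$, Theorem A.5 and (A.16) give
$$h+\sqrt\omega\,h^2\ge c\,\omega^{-(1+\beta)/2}$$
for every $M\in\mathcal M_k$. If $h\le\omega^{-1/2}$, the left side is at most $2h$. Otherwise $h>\omega^{-1/2}\ge\omega^{-(1+\beta)/2}$. In both cases $h\ge c\,\omega^{-(1+\beta)/2}$, which is the claim. □

### A.5 Estimation

**Theorem A.7** *For all $n\ge1$ and $k\ge2$,*
$$R(n,k)\asymp n^{-1/3}+(k\log k)^{-1/2}.$$
*In particular, for a sequence $k_n\ge2$, $R(n,k_n)=O(n^{-1/3})$ if and only if $\liminf_n k_n\,n^{-2/3}\log n>0$.*

*Proof.* Let $b=\lceil n^{1/3}\rceil$. Form the PSTH with $b$ equal bins, subtract $\lambda_0$ and divide by $\delta$. At each point, this estimator of $G$ has bias at most $L/b$ and variance at most $Cb/n$. Let $\hat G$ be its nearest point in a fixed finite $n^{-1/3}$-net of $\mathcal G_L$ in $L^2[0,1]$. Then $\mathrm E\|\hat G-G\|_2\le Cn^{-1/3}$. Let $\hat M$ be the model that Theorem A.2 provides for $\hat G$. The upper bound follows from (A.3) and the triangle inequality.

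For the lower bound, $R(n,k)\ge\sup_{G\in\mathcal G_L}e_k(G)$, and Theorem A.6 gives the second term.

For the first term, let $v=\mathbb I_{[0,1/2)}-\mathbb I_{[1/2,1)}$. For $\sigma\in\{0,1\}^b$, let $G_\sigma\in\mathcal G_L$ have density
$$1+\epsilon\sum_{j=1}^b\sigma_j\,v(bt-j+1),$$
where $\epsilon\in(0,1)$ is a small constant. By (A.3),
$$\mathcal H^2(P_{G_\sigma},P_{G_{\sigma'}})\asymp\epsilon^2b^{-3}D(\sigma,\sigma'),$$
where $D$ is the Hamming distance. If $D(\sigma,\sigma')=1$, the squared Hellinger distance between the laws of the $n$ trials is at most $C\epsilon^2$. Choose $\epsilon$ so that their total variation distance is at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives $\max_\sigma\mathrm E_\sigma D(\hat\sigma,\sigma)\ge b/4$ for every estimator $\hat\sigma$.

Given $\hat M$, let $\hat\sigma$ minimize $\mathcal H(P_{G_\sigma},\hat M)$. Since $D\le b$,
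$$\mathcal H(P_{G_\sigma},\hat M)\ge\tfrac12\mathcal H(P_{G_\sigma},P_{G_{\hat\sigma}})\ge c\,b^{-3/2}D(\hat\sigma,\sigma)^{1/2}\ge c\,b^{-2}D(\hat\sigma,\sigma).$$
Hence $R(n,k)\ge c/b\ge c\,n^{-1/3}$.

The last assertion follows because $k_n\log k_n$ is at least of order $n^{2/3}$ exactly when $k_n$ is at least of order $n^{2/3}/\log n$. □
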